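# Fractal Questionnaires for Screening Several Types of Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An inspector asks each traveller to pick a travel history, a sequence of $n$ locations out of $q$, from a fixed list. Travellers come in finitely many types, each with an additive utility for misreporting. We ask what fraction of all histories one list can recover from every type. This fraction is exponentially small unless every type loses from every cycle of lies. For almost all utilities with that property, we show that it is $n^{-(q-1-\Delta)/2+o(1)}$. Here $\Delta$ is the supremum of the Hausdorff dimensions of sets whose chords keep a positive angle from certain cones, one for each type. With at most two types or at most three locations, $\Delta$ is attained by a linear subspace. For a particular three types on four locations, the problem is equivalent, up to constant factors, to Stein's tripod packing problem. As the alphabet and types vary, the exponent takes every rational fractional part. With 17 locations and enough types, it is transcendental on a set of utilities of positive measure.

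## 1. Introduction

A health inspector who screens travellers depends on what they report, and they may have reasons to lie. Vora and Kulkarni [1] showed that the inspector can respond by shortening the questionnaire. If only some histories are offered, a traveller whose history is listed may find no alternative better than the truth. Different travellers prefer different lies, however, and all receive the same list. How many histories can the inspector be sure to recover, whoever the traveller is?

This number is the independence number of the union of the *sender graphs*, which is used in [1] as a lower bound for the Bayesian optimum. If every type loses from every cycle of lies, its $n$-th root tends to the alphabet size $q$. The rate of information extraction then says nothing about the cost of serving several types together. We study the *fraction* of histories recovered, where this cost appears.

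The usual design is a system of quotas, which fixes some linear functions of the numbers of visits to the locations. Each quota costs a factor of order $\sqrt n$. One might therefore expect the optimal fraction to be $n^{-\kappa}$ with $2\kappa$ an integer.

We show that the exponent is governed by a fractal dimension. For almost all utilities with costly cycles, $2\kappa$ is the infimum of the codimensions of sets that are antichains, with a margin, for the orders induced by all the types (Theorem 3.4). Among these utilities, quotas give the right exponent when there are at most two types or at most three locations (Theorem 3.5). With three types and four locations, quotas lose a power of $n$ on an open set of utilities, and one choice of utilities gives exactly the tripod packing problem (Corollary 3.7). Larger examples have exponents with any rational fractional part (Theorem 3.8), or transcendental exponents (Theorem 3.9).

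Earlier work on this model concerns exponential rates. The capacity of a single sender is bounded in [2]. When no lie is strictly profitable, the rate for several types is a Sperner capacity of a family of digraphs, studied by Gargano, Körner and Vaccaro [3]. Quota mechanisms are due to Jackson and Sonnenschein [4]. Their connection with cyclical monotonicity [5] and optimal transport is developed in [6]. Hausdorff dimensions of antichains for one product order are studied in [7], and finite extremal problems are related to dimensions of sets avoiding approximate patterns in [8].

Our main step is a converse: for almost all utilities with costly cycles, no questionnaire has a better exponent than those which depend only on the numbers of visits. It combines a version of Lubell's random chain [9] with concentration for permutations [10]. The examples use results on tripods [11–14] and a theorem of Wagner [15].

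## 2. Problem formulation

### 2.1 Notation

We write $[N]=\{0,\dots,N-1\}$, $\|\cdot\|$ for the $\ell_1$ norm, $d_H$ for Hamming distance and $\dim$ for Hausdorff dimension. The independence number of a graph $G$ is $\alpha(G)$. The alphabet and the utilities are fixed in all asymptotic statements.

### 2.2 Model

The model is that of [1]. The locations form a set $\mathcal X=\{0,\dots,d\}$ of size $q=d+1\ge2$, and the types form a finite set $\Lambda$. A traveller of type $\lambda$ whose history $x\in\mathcal X^n$ is recorded as $y$ obtains utility $\frac1n\sum_i\mathscr U(y_i,x_i,\lambda)$. Only the *losses*
$$c_\lambda(a,b)=\mathscr U(a,a,\lambda)-\mathscr U(b,a,\lambda),\qquad c_\lambda(x,y)=\sum_i c_\lambda(x_i,y_i)$$
matter. They may be negative. We call the vector $c=(c_\lambda(a,b))_{\lambda,\,a\ne b}$ the *profile*, and "almost every" refers to Lebesgue measure on profiles. The profile $c+\theta$ is obtained by adding a fine $\theta$ to every lie.

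### 2.3 Game formulation

The inspector commits to a list $I\subseteq\mathcal X^n$. The traveller picks an entry of greatest utility, and ties are resolved against the inspector. As shown in [1], the histories recovered from type $\lambda$ form the $\lambda$-partition
$$\bar I_\lambda=\{x\in I: c_\lambda(x,y)>0\ \text{ for all } y\in I\setminus\{x\}\}.$$
The sender graph $G^n_\lambda$ joins distinct $x,y$ if $c_\lambda(x,y)\le0$ or $c_\lambda(y,x)\le0$. We call a list *truthful* if it is independent in $\bigcup_\lambda G_\lambda^n$. The set $\bigcap_\lambda\bar I_\lambda$ is always truthful, and it equals $I$ when $I$ is truthful. Hence the largest fraction of histories recovered from every type is
$$\rho_n=q^{-n}\max_I\Big|\bigcap_\lambda\bar I_\lambda\Big|=q^{-n}\,\alpha\Big(\bigcup_\lambda G^n_\lambda\Big).$$

*Example 2.1.* Take four locations and three types. Every lie costs 1, with two exceptions for each type. Type 1 loses nothing when 0 is recorded as 2 or when 3 is recorded as 0. Types 2 and 3 are obtained by permuting the locations $1,2,3$ cyclically.

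Let $t_a$ be the number of visits to $a$. Both free lies of type 1 increase $t_2-t_3$. The quota $t_2=t_3$ therefore makes this type truthful, and it keeps a fraction $\Theta(n^{-1/2})$ of the histories. The quotas $t_1=t_2=t_3$ handle all three types and keep $\Theta(n^{-1})$.

The inspector can do better. Let $M=\lfloor n^{1/4}\rfloor$ and list the histories for which $(t_a-\lfloor n/4\rfloor)_{a=1,2,3}$ has the form
$$(Mi+j,\ Mi+k,\ Mj+k),\qquad i,j,k\in[M].$$
The difference of two distinct such triples has two coordinates of the same strict sign. No type can produce such a change with free lies. This list is truthful and keeps $\Theta(n^{-3/4})$. □

### 2.4 Some definitions

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put $e_0=0$. The *composition* of $x$ is $t(x)=\sum_i e_{x_i}$, and $T_t$ is the set of histories of composition $t$. Let $\bar t=(n/q,\dots,n/q)$. By Stirling's formula, there is a positive definite quadratic form $Q$ such that
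$$|T_t|=\Theta\big(q^n n^{-d/2}e^{-Q(t-\bar t)/n}\big)\quad\text{uniformly for }\|t-\bar t\|=O(\sqrt n\log n).\tag{1}$$
A history is *central* if $\|t(x)-\bar t\|_\infty\le\sqrt n\log n$. By Hoeffding's inequality, the fraction of noncentral histories decays faster than every power of $n$.

**Definition 2.1 (Regular profile).** A profile is *regular* if, for every type and every cycle $a_1,\dots,a_m,a_{m+1}=a_1$ of $m\ge2$ distinct locations, $\sum_i c_\lambda(a_i,a_{i+1})>0$.

This is strict cyclical monotonicity. It is an open condition.

**Definition 2.2 (Transport cost).** For a regular profile and $v\in\mathbb R^d$, let
$$h_\lambda(v)=\min\Big\{\sum_{a\ne b}f_{ab}\,c_\lambda(a,b):\ f\ge0,\ \sum_{a\ne b}f_{ab}(e_b-e_a)=v\Big\}.$$
Put $h=h^c=\min_\lambda h_\lambda$, $K_\lambda=\{h_\lambda\le0\}$ and $K=\bigcup_\lambda K_\lambda$.

Thus $K_\lambda$ is the polyhedral cone of changes of composition that type $\lambda$ can make without loss.

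Since cycles are costly, the minimum is attained by an acyclic flow, which can be taken integral when $v$ is. Such a flow splits into paths of at most $d$ steps, carrying a total amount at most $\|v\|$. Its mass $\sum f_{ab}$ is therefore at most $d\|v\|$. Every feasible flow has mass at least $\|v\|/2$. Each $h_\lambda$ is positively homogeneous and subadditive. It follows that $h$ is $\Gamma$-Lipschitz with $\Gamma=d\|c\|_\infty$, and that
$$h^c(v)+\tfrac\theta2\|v\|\le h^{c+\theta}(v)\le h^c(v)+d\theta\|v\|\qquad(\theta\ge0).\tag{2}$$

**Definition 2.3 (Antichain dimension).** A set $S\subseteq\mathbb R^d$ has *margin* $\eta$ if $h(s-s')\ge\eta\|s-s'\|$ for all $s,s'\in S$. Define
$$\Delta(c)=\sup\{\dim S: S\text{ has positive margin}\},\qquad \Delta^+(c)=\lim_{\theta\downarrow0}\Delta(c+\theta).$$

Positive margin means that the chords of $S$ keep a positive angle from $K$. The function $\Delta$ is nondecreasing in every entry of $c$. It is lower semicontinuous, because (2) shows that a positive margin survives small changes of the profile.

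Finally, a finite set $F\subset\mathbb R^d$ is a *separated antichain* if $h(u-v)\ge1$ for all distinct $u,v\in F$. Let $A(N)$ be the largest size of a separated antichain in $[N]^d$.

## 3. Results

We first dispose of profiles that are not regular. The proof is the standard rank argument for Sperner capacity, as in [16].

**Proposition 3.1.** *If $c$ is not regular, then $\rho_n\le(n+1)^d(d/q)^n$.*

*Proof.* Take a type $\lambda$ and a cycle $(a_i)$ of nonpositive total loss. Let $M$ be the $q\times q$ matrix with 1 on the diagonal, $-1$ at each $(a_i,a_{i+1})$, and 0 elsewhere. The rows indexed by the cycle sum to zero, so $M$ has rank at most $d$.

Suppose that $x\ne y$ have the same composition and $M^{\otimes n}(x,y)\ne0$. Then $y$ arises from $x$ by steps of the cycle, each used equally often, so $c_\lambda(x,y)\le0$. For a truthful list $I$, the restriction of $M^{\otimes n}$ to $I\cap T_t$ is therefore the identity. Thus $|I\cap T_t|\le d^n$, and we sum over $t$. ∎

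From now on all profiles are regular. The next lemma relates $\Delta$ to counting.

**Lemma 3.2.**

(a) *A separated antichain of diameter at most $R$ has at most $(1+2\Gamma R)^\Delta$ points.*

(b) *$A(N)=N^{\Delta+o(1)}$.*

(c) *Let $\eta,C_0>0$. If $F\subseteq[N]^d$ and $h(u-v)\ge\eta\|u-v\|-C_0$ for all $u,v\in F$, then $|F|\le\lceil(C_0+1)/\eta\rceil^dA(N)$.*

*Proof.* (a) Let $F$ be the antichain, with $|F|\ge2$. Put $b=1+2\Gamma R$ and $S=\{\sum_{i\ge0}b^{-i}u_i:u_i\in F\}$. If two digit sequences first differ at $i$, their sums differ by $b^{-i}(u-u'+e)$, where $u\ne u'$ and $\|e\|\le1/(2\Gamma)$. The vector $u-u'+e$ has bounded norm and $h$-value at least $1/2$. Thus $S$ has positive margin and is self-similar with disjoint pieces. Its dimension is $\log|F|/\log b$ [17], and this is at most $\Delta$.

(b) The upper bound follows from (a). For the lower bound, assume $\Delta>0$ and let $0<\delta<\Delta$. Choose $S\subset[0,1)^d$ with margin $\eta>0$ and $\dim S>\delta$. Lower box dimension is at least Hausdorff dimension, so for all small $r$ there are $r^{-\delta}$ or more points of $S$ at mutual distance at least $r$. Take $r=(1+\Gamma d)/(\eta N)$, multiply these points by $N$, and round down. Rounding changes each difference by at most $d$ in norm, so we obtain a separated antichain of size $\Omega(N^\delta)$.

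(c) The points of $F$ in one residue class modulo $\lceil(C_0+1)/\eta\rceil$ form a separated antichain. ∎

An arbitrary list need not be a union of classes $T_t$. The following lemma shows that its neighbourhoods are nevertheless almost unchanged by random rearrangements.

**Lemma 3.3.** *Let $(Y,Y')$ be a random pair of histories whose joint law is invariant under permutations of the positions. Suppose that always $t(Y)=t(Y')$ and $d_H(Y,Y')\le\ell$. If $\phi$ is 1-Lipschitz for $d_H$, then for $r>0$,*
$$\mathbb P\big(|\phi(Y)-\phi(Y')|\ge r\big)\le4e^{-r^2/(32\ell)}.$$

*Proof.* Condition on the set $D$ where the histories differ, on their common letters outside $D$, and on their common composition on $D$. This conditioning is invariant under permutations of $D$. Hence $Y$ and $Y'$ are each uniform on the same set of rearrangements, and $\phi(Y),\phi(Y')$ have the same conditional mean.

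Following Maurey [10], expose the letters in $D$ one at a time. The completions corresponding to two values of the next letter can be coupled by a transposition, so the martingale increments are at most 2. By Azuma's inequality, each of $\phi(Y),\phi(Y')$ deviates from the mean by $r/2$ or more with probability at most $2e^{-r^2/(32\ell)}$. ∎

We also need a *random grid* with corner $t$, step $r$ and side $L$. Assume that $\|t-\bar t\|$ and $rL$ are $O(\sqrt n\log n)$ and that $n$ is large. Choose $Y_0$ uniformly in $T_t$. Among its positions carrying the letter 0, choose uniformly $d$ disjoint ordered lists, each of length $r(L-1)$. For $u\in[L]^d$, obtain $Y_u$ by writing the letter $a$ in the first $ru_a$ positions of the $a$-th list, for each $a$.

The joint law of the grid is invariant under permutations of the positions. Each $Y_u$ is uniform on $T_{t+ru}$, and $d_H(Y_u,Y_v)=r\|u-v\|$.

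**Theorem 3.4.** *For every regular profile,*
$$n^{-(d-\Delta)/2-o(1)}\le\rho_n\le n^{-(d-\Delta^+)/2+o(1)}.$$
*For almost every regular profile, $\Delta^+=\Delta$, and hence $\rho_n=n^{-(d-\Delta)/2+o(1)}$.*

*Proof.* We first derive the lower bound. Take a largest separated antichain in $[\lfloor\sqrt n\rfloor]^d$, translate it by $\lfloor\bar t\rfloor$, and list all histories with these compositions. If listed histories $x,y$ have different compositions, then $c_\lambda(x,y)\ge h(t(y)-t(x))>0$. If they are distinct and have the same composition, their letter changes form a nonzero circulation, which has positive cost. The list is therefore truthful, and (1) gives
$$\rho_n=\Omega\big(n^{-d/2}A(\lfloor\sqrt n\rfloor)\big).\tag{3}$$
The lower bound follows from Lemma 3.2(b).

We now derive the upper bound. It suffices to consider a nonempty truthful list $I$ of central histories. Put
$$N=\lceil\sqrt n\log n\rceil,\qquad \phi(x)=d_H(x,I),\qquad I_r=\{\phi\le r\},\qquad w(E)=\sum_t\frac{|E\cap T_t|}{|T_t|}.$$
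Fix $\theta>0$ and write $\Delta_\theta=\Delta(c+\theta)$. We claim that there is $C=C(c,\theta)$ with the following property. For every fixed $L\ge2$, all large $n$, and all integers $r$ with $\log^3n\le r\le N$,
$$w(I_r)\le CL^{\Delta_\theta-d}\,w(I_{dLr})+e^{-\log^2n}.\tag{4}$$

Take a random grid of step $r$ and side $L$, with corner in
$$\mathcal B=\{t\in\mathbb Z^d:\|t-\bar t\|_\infty\le(L+1)N\}.$$
For each ordered pair $u\ne v$, fix a type $\lambda$ and an integral acyclic flow $f$ attaining $h(r(v-u))$. Obtain $Y_{uv}$ from $Y_u$ by changing $f_{ab}$ occurrences of $a$ to $b$, for all $a\ne b$, at uniformly chosen disjoint positions. This is possible because $f$ has mass at most $d^2Lr=o(n)$. Then
$$c_\lambda(Y_u,Y_{uv})=r\,h(v-u),\qquad t(Y_{uv})=t(Y_v),\qquad d_H(Y_{uv},Y_v)\le2d^2Lr.$$
Lemma 3.3 applies to each pair $(Y_{uv},Y_v)$. Outside an event of probability at most $4L^{2d}e^{-r/(64d^2L)}$, we therefore have
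$$\phi(Y_{uv})\le\phi(Y_v)+r\quad\text{for all }u\ne v.\tag{5}$$

Suppose that (5) holds, and let $F=\{u:Y_u\in I_r\}$. For distinct $u,v\in F$, there are $x,y\in I$ with $d_H(x,Y_u)\le r$ and $d_H(y,Y_{uv})\le2r$. Since $I$ is truthful, whether or not $x=y$,
$$0\le c_\lambda(x,y)\le r\,h(v-u)+6r\|c\|_\infty.$$
By (2), $h^{c+\theta}(v-u)\ge\frac\theta2\|v-u\|-6\|c\|_\infty$. Parts (c) and (a) of Lemma 3.2, applied to $c+\theta$, give $|F|\le CL^{\Delta_\theta}$ with $C$ independent of $L$.

If $F$ is nonempty, the whole grid lies in $I_{dLr}$. Thus (5) implies
$$\sum_u\mathbf 1[Y_u\in I_r]\le CL^{\Delta_\theta-d}\sum_u\mathbf 1[Y_u\in I_{dLr}].$$
Take expectations and sum over the corners in $\mathcal B$. For every $u$, the set $\mathcal B+ru$ contains all compositions occurring in $I_r$. The left side therefore contributes $L^dw(I_r)$, while the sum on the right contributes at most $L^dw(I_{dLr})$. The failures of (5) contribute at most $L^de^{-\log^2n}$ for large $n$. This proves (4).

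Given $\delta>0$, choose $L$ so large that $CL^{\Delta_\theta-d}\le(dL)^{\Delta_\theta-d+\delta}$. Apply (4) successively to $r_j=\lceil\log^3n\rceil(dL)^j$, stopping at the first $J$ with $r_J>N$. There are $O(\log n)$ error terms, each multiplied by at most a power of $n$. Also $w(I_{r_J})\le(2N+2r_J+1)^d=O(N^d)$. Hence
$$w(I)\le(r_J/r_0)^{\Delta_\theta-d+\delta}\,O(N^d)+o(1)\le n^{(\Delta_\theta+\delta)/2+o(1)}.$$
By (1), $|I|=O(q^nn^{-d/2}w(I))$. Letting $\delta,\theta\downarrow0$ gives the upper bound.

Finally, $\Delta$ is monotone along each line $\{c+\theta\}$, so $\Delta<\Delta^+$ at only countably many regular profiles on that line. The exceptional set is Borel by lower semicontinuity, and it is null by Fubini's theorem. ∎

Quotas correspond to linear antichains. A subspace $V$ with $V\cap K=\{0\}$ has positive margin by compactness, and can be perturbed to a rational subspace with the same property. The *quota list* $\{x:t(x)\in\lfloor\bar t\rfloor+V\}$ is then truthful and keeps a fraction $\Theta(n^{-(d-\dim V)/2})$. In small cases this attains the dimension bound.

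**Theorem 3.5.** *For a regular profile with $|\Lambda|\le2$ or $q\le3$, the supremum $\Delta$ is attained by a subspace of codimension at most 2. For almost every such profile, a quota list is therefore optimal up to a factor $n^{o(1)}$.*

*Proof.* Suppose that a subspace $W$ lies in $K\cup-K$. Let $v$ be a chord of a set $S$ of margin $\eta>0$. For $z\in W$, choose the sign for which $h(\pm z)\le0$. Then $\eta\|v\|\le h(\pm v)\le\Gamma\|v-z\|$. Projection along $W$ is thus bi-Lipschitz on $S$, and
$$\Delta\le d-\dim W.\tag{6}$$

If $K=\{0\}$, then $\mathbb R^d$ attains $\Delta$. Otherwise $\Delta\le d-1$ by (6). If $d\le2$, either $K\cup-K=\mathbb R^d$ and $\Delta=0$, or some line meets $K$ only at 0 and attains $\Delta=1$.

Now take two types, allowing them to coincide. Each $K_\lambda$ is pointed, since regularity gives $h_\lambda(v)+h_\lambda(-v)>0$ for $v\ne0$. If $K_1\cap-K_2=\{0\}$, then $K_1+K_2$ is a pointed polyhedral cone. Some hyperplane meets it only at 0, and this hyperplane attains $\Delta=d-1$. The case $K_1\cap K_2=\{0\}$ is the same, using $K_1-K_2$.

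In the remaining case, choose nonzero $u\in K_1\cap K_2$ and $v\in K_1\cap-K_2$. Pointedness makes them linearly independent, and their span lies in $K\cup-K$. Hence $\Delta\le d-2$. Choose for each type a hyperplane meeting its cone only at 0. Their intersection attains this bound. ∎

To go beyond these cases, we use profiles for which the $n^{o(1)}$ factor can be removed. Given $\sigma\in\{+1,0,-1\}^d$, define a type by
$$c_\sigma(0,a)=0\ \text{ if }\sigma_a=+1,\qquad c_\sigma(a,0)=0\ \text{ if }\sigma_a=-1,$$
with all other lies costing 1. A profile made of such types is a *sign profile*. It is regular, because the free lies of a type contain no cycle.

The cone $K_\sigma$ consists of the vectors whose $a$-th coordinate is zero or has sign $\sigma_a$, for every $a$. Since $h$ is integral on $\mathbb Z^d$, the number $A(N)$ is the largest size of a subset of $[N]^d$ with no nonzero difference in $K$.

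**Theorem 3.6.** *For every sign profile,*
$$\rho_n=\Theta\big(n^{-d/2}A(\lfloor\sqrt n\rfloor)\big)=n^{-(d-\Delta)/2+o(1)}.$$

*Proof.* The lower bound is (3). Let $I$ be truthful, and take a random grid of step 1 and side $L=\lfloor\sqrt n\rfloor$. If $v-u\in K_\sigma$, then $c_\sigma(Y_u,Y_v)=0$. Thus at most $A(L)$ grid points belong to $I$. Taking expectations,
$$\sum_{u\in[L]^d}\frac{|I\cap T_{t+u}|}{|T_{t+u}|}\le A(L).$$
Cover the central compositions by disjoint boxes $t+[L]^d$. By (1), the largest class sizes of these boxes sum to $O(q^nn^{-d/2})$. This gives the upper bound. The last equality is Lemma 3.2(b). ∎

Two integer triples are *2-comparable* if one is strictly smaller than the other in at least two coordinates. Let $\operatorname{Tri}(N)$ be the largest number of pairwise 2-comparable triples in $[N]^3$. Determining it is Stein's tripod packing problem [11, 14]. It is known that $\operatorname{Tri}(N)=o(N^2)$ [12; 13, Proposition 1.10], and that $\operatorname{Tri}(N)\ge N^{1.546}$ for arbitrarily large $N$ [13, Theorem 1.14].

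**Corollary 3.7.** *For the profile of Example 2.1,*
$$\rho_n=\Theta\big(n^{-3/2}\operatorname{Tri}(\lfloor\sqrt n\rfloor)\big).$$
*Moreover, a nonempty open set of regular profiles with three types and four locations satisfies $3/2<\Delta\le\Delta^+<2$. For each of them there is $\varepsilon>0$ such that $n^{-3/4}\le\rho_n\le n^{-1/2-\varepsilon}$ for large $n$, whereas quota lists keep only $O(n^{-1})$.*

*Proof.* The example is the sign profile $c$ with types $(0,1,-1)$, $(-1,0,1)$ and $(1,-1,0)$. A vector lies outside $K\cup-K$ exactly when two coordinates have the same strict sign. Hence $A=\operatorname{Tri}$. Theorem 3.6 gives the first assertion, and Lemma 3.2(b) gives $\Delta(c)\ge1.546$.

Let $\theta>0$ be such that $c-\theta$ is regular. A set $S$ of positive margin for $c-\theta$ has margin $\theta/2$ for $c$. Divide any cube into $L^3$ equal subcubes. The indices $u,v$ of subcubes meeting $S$ satisfy
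$$h^c(u-v)\ge\tfrac\theta2(\|u-v\|-3)-3\Gamma.$$
By Lemma 3.2(c), there are at most $C_\theta\operatorname{Tri}(L)$ such subcubes. Choose $L$ for which this number is less than $L^2$. Repeated subdivision gives
$$\Delta(c-\theta)\le\frac{\log(C_\theta\operatorname{Tri}(L))}{\log L}<2.$$

Now take the regular profiles $c'$ with $c'<c$ in every entry and $\Delta(c')>3/2$. By lower semicontinuity they form a nonempty open set. Each satisfies $\Delta^+(c')\le\Delta(c-\theta)<2$ for some $\theta>0$. The bounds on $\rho_n$ follow from Theorem 3.4. A subspace of positive margin has dimension at most 1, which gives the bound for quotas. ∎

On larger alphabets we can compute fractional dimensions exactly. We use Wagner's theorem [15, Theorem 1.4]. Let $s\le m$, and colour the edges of a complete graph on $p$ vertices with $m$ colours so that no triangle has three different colours. Then the edges of some $s$ colours form a graph of chromatic number at least $p^{s/m}$.

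**Theorem 3.8.** *For all integers $m\ge s\ge3$, there is a sign profile with $d=2^{s-1}\binom ms$ for which*
$$\Delta=m/s,\qquad \rho_n=\Theta\big(n^{-(d-m/s)/2}\big).$$
*In particular, every rational number in $[0,1)$ is the fractional part of such an exponent.*

*Proof.* Index the coordinates of $\mathbb R^d$ by the vectors $a\in\{+1,0,-1\}^m$ with exactly $s$ nonzero entries, the first of which is $+1$. Let
$$D_j=\{v: a_jv_a>0\text{ whenever }a_j\ne0\}.$$
Say that $v$ has *colour $j$* if $v\in D_j\cup-D_j$.

Two or three vectors of distinct colours cannot sum to zero. Indeed, suppose that they lie in $\epsilon_iD_{j_i}$, with signs $\epsilon_i$. Since $s\ge3$, some index $a$ satisfies $(a_{j_i})_i=\pm(\epsilon_i)_i$, and the vectors have the same strict sign in coordinate $a$. In particular, no vector has two colours.

Take as types all sign vectors in $\{+1,0,-1\}^d$ without a colour. Replacing coordinates by zero cannot create a colour, so $K$ is exactly the set of colourless vectors.

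The differences of a separated antichain $F\subseteq[N]^d$ colour the complete graph on $F$, and no triangle has three different colours. Given $s$ colours, choose $a$ with that support. The map $u\mapsto u_a$ is a proper $N$-colouring of the corresponding graph. Wagner's theorem gives $|F|\le N^{m/s}$.

For the lower bound we add signs to the digit construction of [13, 15]. For $z\in[M]^m$, put
$$u_a(z)=\sum_{l=1}^s a_{j_l}z_{j_l}M^{s-l},$$
where $j_1<\dots<j_s$ is the support of $a$. If $z,z'$ first differ at $j$, then $u(z)-u(z')$ has colour $j$, because the leading digit determines the sign. Each coordinate ranges over $M^s$ consecutive integers, so $A(M^s)\ge M^m$.

Thus $A(N)=\Theta(N^{m/s})$, and Lemma 3.2(b) and Theorem 3.6 apply. The last assertion holds because $d$ is even and $m/s$ can be any rational number at least 1. ∎

Near these profiles, every increase of the fine strictly improves the dimension. This forces most exponents there to be transcendental.

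**Theorem 3.9.** *For 17 locations and a suitable finite set of types, there is a nonempty open set $\mathcal O$ of regular profiles such that*
$$\Delta(c+\theta)>\Delta(c)\qquad\text{for all }c\in\mathcal O,\ \theta>0.$$
*For almost every $c\in\mathcal O$, we have $\rho_n=n^{-\kappa+o(1)}$ with $\kappa$ transcendental.*

*Proof.* Let $c^*$ be the profile of Theorem 3.8 with $m=4$ and $s=3$, so that $d=16$ and $\Delta(c^*)=4/3$. Let $\mathcal O$ consist of the regular profiles with $c<c^*$ in every entry and $\Delta(c)>1$. It is open and nonempty by lower semicontinuity. Fix $c\in\mathcal O$ and $\theta>0$. We show that a large antichain for $c$ has isolated clusters at many scales, and then enlarge those clusters.

By (2), there is $\eta>0$ such that $h^c(v)\ge0$ implies $h^{c^*}(v)\ge\eta\|v\|$. Hence there is $B\ge2$ such that, for every such $v\ne0$, all vectors within distance $\|v\|/B$ of $v$ have a colour. The colour classes are open and disjoint, and a ball is connected. Therefore
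$$\|v'-v\|\le\|v\|/B\quad\Longrightarrow\quad v'\text{ has the colour of }v.\tag{7}$$
If this colour is $j$, then $|v_a|\ge\|v\|/B$ whenever $a_j\ne0$. Otherwise, setting $v_a=0$ would contradict (7).

Let $L\ge2dB$ be an integer, and let $F\subseteq[L^k]^d$ be a largest separated antichain for $c$. For $0\le i<k$, join points of $F$ at distance at most $L^i$, and let $Z_i(x)$ be the component of $x$. Put
$$J(x)=\{i:\operatorname{diam}Z_i(x)\le L^{i+2}\}.$$

We first show that $J(x)$ is usually large. Fix a cube $P$ of side $L^{i+1}$, and let $x\in F\cap P$ with $i\notin J(x)$. Choose $x^*\in Z_i(x)$ with $\|x^*-x\|>L^{i+2}/2$, and let $j$ be the colour of $x^*-x$. We claim that $x-y$ has colour $j$ whenever $y\in F\cap P$ and $\|x-y\|\ge B^2L^i$.

Since $\|x-y\|\le dL^{i+1}$, (7) shows that $x^*-y$ has colour $j$. Walk in $F$ from $x^*$ to $x$ with steps of length at most $L^i$. Stop at the first point $z$ within distance $BL^i$ of $x$ or $y$. Applying (7) at each step shows that $z-x$ and $z-y$ both have colour $j$. One of them is within $BL^i\le\|x-y\|/B$ of $\pm(x-y)$, so (7) proves the claim.

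Consider any set of points of $F\cap P$ with $i\notin J(x)$, at mutual distance at least $B^2L^i$. By the claim, all their differences have one colour. In a suitable coordinate they are then at least $BL^i$ apart, so there are at most $L$ of them. Taking a maximal such set, we see that the points of $F\cap P$ with $i\notin J(x)$ meet at most $C_1L$ of the subcubes of side $L^i$. Here $C_1$ depends only on $B$ and $d$.

Descending through the $k$ scales, at most $L^{d|J|}(C_1L)^k$ points have a prescribed value $J(x)=J$. Fix $0<\beta<1$ and then $L$ so that
$$2C_1L^{1+d\beta}<L^{\Delta(c)}.$$
There are at most $2^k$ choices of $J$, while $|F|=L^{k(\Delta(c)+o(1))}$. For large $k$, the set $F'=\{x:|J(x)|\ge\beta k\}$ therefore contains at least half of $F$.

We now enlarge the clusters. Choose one base point in each component, and denote that of $Z_i(x)$ by $p_i(x)$. Let $\nu_i(x)$ count the elements of $J(x)$ greater than $i$. For $0<\varepsilon\le1$, define
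$$g(x)=x+\varepsilon\sum_{i\in J(x)}(1+\varepsilon)^{\nu_i(x)}\big(x-p_i(x)\big).$$

Take distinct $x,y\in F'$. Let $i_0$ be the first level at which their components coincide, or $k$ if there is none. The sets $J(x)$ and $J(y)$ agree from $i_0$ onwards. Let $\nu$ be the number of their elements in that range. Then
$$\nu\ge\beta k-i_0,\qquad L^{i_0-1}\le\|x-y\|\le L^{k-\nu+2}.\tag{8}$$
For the last inequality, use the lowest of these $\nu$ levels, or the diameter of $F$ if $\nu=0$.

In $g(x)-g(y)$, the term $x-y$ and the common levels sum to $(1+\varepsilon)^\nu(x-y)$. For each of $x,y$, the lower levels contribute a vector of norm at most
$$\varepsilon\sum_{i<i_0}(1+\varepsilon)^{\nu+i_0-1-i}L^{i+2}\le2\varepsilon(1+\varepsilon)^\nu L^{i_0+1}.$$
Thus $g(x)-g(y)=(1+\varepsilon)^\nu(x-y+e)$ with $\|e\|\le4\varepsilon L^2\|x-y\|$. By (2), $h^{c+\theta}(x-y)\ge\frac\theta2\|x-y\|$. For sufficiently small $\varepsilon$, independent of $k$, the Lipschitz bound and (8) give
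$$h^{c+\theta}\big(g(x)-g(y)\big)\ge\frac{\theta}{4L}(1+\varepsilon)^{\beta k},\qquad \|g(x)-g(y)\|\le2L^{k+2}.$$

After rescaling, $g(F')$ is a separated antichain for $c+\theta$ with $|F'|$ points and diameter $O\big(L^k(1+\varepsilon)^{-\beta k}\big)$. Apply Lemma 3.2(a) and let $k\to\infty$ to obtain
$$\Delta(c)\log L\le\Delta(c+\theta)\big(\log L-\beta\log(1+\varepsilon)\big).$$
This proves the strict inequality.

Consequently, $\Delta$ is injective on the intersection of $\mathcal O$ with each line $\{c+\theta\}$, and it is algebraic at only countably many points of that intersection. Fubini's theorem and Theorem 3.4 complete the proof. ∎

*Remark.* On the null set where $\Delta<\Delta^+$, Theorem 3.4 gives only two bounds. For sign profiles, Theorem 3.6 shows that the lower one is correct. We have not determined whether this holds for every regular profile. □

## References

[1] A. S. Vora and A. A. Kulkarni, "Optimal questionnaires for screening of strategic agents," arXiv:2010.15008.

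[2] A. S. Vora and A. A. Kulkarni, "Shannon meets Myerson: Information extraction from a strategic sender," arXiv:2006.10641.

[3] L. Gargano, J. Körner and U. Vaccaro, "Capacities: From information theory to extremal set theory," *J. Combin. Theory Ser. A* 68, 1994.

[4] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica* 75, 2007.

[5] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econom.* 16, 1987.

[6] I. Ball and D. Kattwinkel, "Quota mechanisms: Finite-sample optimality and robustness," preprint.

[7] K. Engel, T. Mitsis, C. Pelekis and C. Reiher, "Projection inequalities for antichains," arXiv:1812.06496.

[8] J. M. Fraser, P. Shmerkin and A. Yavicoli, "Improved bounds on the dimensions of sets that avoid approximate arithmetic progressions," *J. Fourier Anal. Appl.* 27, 2021.

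[9] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory* 1, 1966.

[10] B. Maurey, "Construction de suites symétriques," *C. R. Acad. Sci. Paris* 288, 1979.

[11] S. K. Stein, "Packing tripods," *Math. Intelligencer* 17, 1995.

[12] A. Tiskin, "Packing tripods: Narrowing the density gap," *Discrete Math.* 307, 2007.

[13] W. T. Gowers and J. Long, "The length of an $s$-increasing sequence of $r$-tuples," *Combin. Probab. Comput.* 30, 2021. Numbering follows arXiv:1609.08688.

[14] P. R. J. Östergård and A. Pöllänen, "New results on tripod packings," *Discrete Comput. Geom.* 61, 2019.

[15] A. Z. Wagner, "Large subgraphs in rainbow-triangle free colorings," *J. Graph Theory* 86, 2017. Numbering follows arXiv:1612.00471.

[16] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle," *J. Algebraic Combin.* 2, 1993.

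[17] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 3rd ed., Wiley, 2014.
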